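\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}[2]{\mathbb{B}_{\varepsilon}^{#1}(#2)}
\DeclareMathOperator{\range}{Range}

\title{Match, Correct, and Propagate: An Elementary Proof for Linear Images of Optimal Transport Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Aolaritei, Lanzetti, and D\"orfler on Optimal Transport ambiguity sets over $\R^d$. For a non-negative, lower semi-continuous, orthomonotone cost, it states that a matrix maps such a set into another one of the same radius, and onto it if the matrix has full row rank. We give a short proof of the full theorem that does not use disintegration, the gluing lemma, the existence of optimal couplings, or a change of coordinates. We match samples on a grid, take one limit in distribution, and apply a linear correction. The only results quoted, beyond linear algebra, are Prokhorov's theorem and the portmanteau theorem. Under the same assumptions, the argument also identifies the image exactly for matrices of any rank.
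\end{abstract}

\section{Introduction}
\label{sec:intro}

When the distribution of a random vector $x$ is known only approximately, it is common to replace it by an \emph{Optimal Transport (OT) ambiguity set}, that is, by all distributions that can be reached from a reference one within a transportation budget. To use this model in a linear system, one has to know which distributions are then possible for $Ax$.

Aolaritei, Lanzetti, and D\"orfler addressed this question in \cite[Theorem~2]{ALD}. For orthomonotone costs, they showed that these distributions lie in an explicit OT ambiguity set, and fill it if $A$ has full row rank. Their theorem has a version for weighted inner products \cite[Theorem~6]{ALCD}, and it is used in model predictive control \cite{AFLD} and density control \cite{PT}. For Wasserstein distances, related results cover matrices with orthonormal rows \cite[Theorem~II.2]{CL} and scalar-valued maps \cite[Theorem~5]{MWW}, \cite[Proposition~1]{WLM}.

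The difficult half of the theorem asks us to produce, from a distribution $\Q$ close to that of $Ax$, a vector $x'$ close to $x$ with $Ax'\sim\Q$. In this paper, we do so in two moves:
\begin{itemize}
\item \textit{Match}. We couple $x$ with $z\sim\Q$ so that moving $Ax$ to $z$ respects the budget; see Appendix~A.
\item \textit{Correct}. We set $x'=x-A^\dagger(Ax-z)$; see Appendix~B.
\end{itemize}

This yields two contributions. The first is a proof of \cite[Theorem~2]{ALD}, under its original assumptions, in which one limit in distribution replaces the optimal coupling, both disintegrations, and the auxiliary lemma on couplings. The second is an exact description of the image when $A$ does not have full row rank. Section~\ref{subsec:earlier} compares the proof with earlier ones and credits its ingredients.

\subsection{Mathematical Preliminaries and Notation}

We write $\mathcal P(\R^d)$ for the Borel probability distributions on $\R^d$. If $x\sim\P$ and $A\in\R^{m\times d}$, then $A_\#\P$ is the distribution of $Ax$. On sets of distributions, $A_\#$ acts elementwise. The preimage of $C\subseteq\R^m$ is $A^{-1}(C)$. The Moore--Penrose pseudoinverse $A^\dagger$ satisfies $AA^\dagger A=A$, and $A^\dagger A$ is an orthogonal projector. If $A$ has full row rank, then $A^\dagger=A^\top(AA^\top)^{-1}$.

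We use two textbook facts about random vectors $\xi_n$ in a Euclidean space.
\begin{itemize}
\item \textit{Prokhorov's theorem} \cite[Theorem~5.1]{Bil}. If the sequence is tight, i.e., $\sup_n\Pr(\|\xi_n\|>r)\to0$ as $r\to\infty$, then a subsequence converges in distribution.
\item \textit{Portmanteau theorem}. If $\xi_n\to\xi$ in distribution and $f\geq0$ is lower semi-continuous, then
\begin{equation}
\label{eq:port}
\E[f(\xi)]\leq\liminf_{n\to\infty}\E[f(\xi_n)].
\end{equation}
This is \cite[Theorem~2.1]{Bil} for the open sets $\{f>t\}$, integrated over $t>0$ with Fatou's lemma.
\end{itemize}

\section{Model the Uncertainty}
\label{sec:model}

We work in the setting of \cite{ALD}. A \emph{transportation cost} is a lower semi-continuous function $c:\R^d\to\R_{\geq0}$. For $\P,\Q\in\mathcal P(\R^d)$, put
\begin{equation*}
W^c(\P,\Q)\coloneqq\inf\big\{\E[c(x-x')]:\ x\sim\P,\ x'\sim\Q\big\},
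\end{equation*}
where the infimum runs over all joint distributions, or \emph{couplings}, of $x$ and $x'$. For $\varepsilon\geq0$, the associated \emph{OT ambiguity set} is
\begin{equation*}
\ball{c}{\P}\coloneqq\{\Q\in\mathcal P(\R^d):\ W^c(\P,\Q)\leq\varepsilon\}.
\end{equation*}
No moment condition is imposed on $\P$, and $c$ need not be continuous, convex, or coercive. Since $A^\dagger$ is continuous, $c\circ A^\dagger$ is a transportation cost on $\R^m$.

\section{Propagate the Uncertainty}
\label{sec:propagate}

We first review what the earlier proofs require, and then state the theorem.

\subsection{Earlier Approaches and their Ingredients}
\label{subsec:earlier}

The proof in \cite{ALD} relies on a lemma from \cite{ALCD}, by which every coupling of $A_\#\P$ and $A_\#\Q$ is the image of a coupling of $\P$ and $\Q$. It treats invertible matrices first. It then completes a matrix of full row rank to an invertible one, which reduces the problem to a coordinate projection. There it takes an optimal coupling, disintegrates both this coupling and $\P$, assembles a new coupling from the pieces, and checks the marginals.

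Cai and Lim \cite[proof of Theorem~II.2]{CL} have a more direct construction for Wasserstein distances and matrices with orthonormal rows. They take an optimal coupling, disintegrate once, and apply an explicit map. Up to a translation, that map is our correction $x-A^\dagger(Ax-z)$, so this step is not new. As we recall, a shift of the same kind also underlies the scalar results in \cite{MWW,WLM}. Table~\ref{tab:compare} compares our proof with those in \cite{ALD} and \cite{CL}. For \cite{ALCD,MWW,WLM}, we compare statements only.

\begin{table}[ht]
\centering
\caption{What each proof uses.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & \cite{ALD} & \cite{CL} (special case) & Here\\
\midrule
Disintegration theorem & twice & once & no\\
Quoted optimal coupling & yes & yes & no\\
Weak compactness & implicit & implicit & once\\
Coupling lemma of \cite{ALCD} & yes & no & no\\
Completion of $A$ & yes & yes & no\\
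Separate invertible case & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

Both earlier proofs already depend on weak compactness, since this is how an optimal coupling is obtained \cite[Theorem~4.1]{Vil}. Our observation is that the same limit can do the work of the disintegration. It suffices to match $Ax$ with a nearly optimal coupling up to the mesh of a grid, and to let both errors vanish together. Discretizing in order to join couplings is itself a classical device; see Berkes and Philipp \cite[Lemma~A1]{BP} and the proof of the Wasserstein triangle inequality by Cl\'ement and Desch \cite{CD}.

\subsection{Propagation via Matrices of Any Rank}

The assumption on the cost is the one made in \cite{ALD}.

\begin{assumption}
\label{ass:cost}
Whenever $u,v\in\R^d$ are orthogonal, $c(u)\leq c(u+v)$. Such a cost is called \emph{orthomonotone}.
\end{assumption}

\begin{theorem}[Linear images]
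\label{thm:main}
Let $c$ be a transportation cost on $\R^d$ satisfying Assumption~\ref{ass:cost}. For all $\P\in\mathcal P(\R^d)$, $A\in\R^{m\times d}$, and $\varepsilon\geq0$,
\begin{equation}
\label{eq:main}
A_\#\ball{c}{\P}
=\big\{\Q\in\ball{c\circ A^\dagger}{A_\#\P}:\ \Q(\range A)=1\big\}.
\end{equation}
In particular,
\begin{equation}
\label{eq:ald}
A_\#\ball{c}{\P}\subseteq\ball{c\circ A^\dagger}{A_\#\P},
\end{equation}
with equality if $A$ has full row rank.
\end{theorem}
\begin{proof}
The proof is in Appendix~B.
\end{proof}

Inclusion \eqref{eq:ald} and its equality case are exactly \cite[Theorem~2]{ALD}. Identity \eqref{eq:main} adds that the only surplus distributions in the bound \eqref{eq:ald} are those that put mass outside the range of $A$.

\begin{remark}
The proof uses only two properties of $G=A^\dagger$, namely $AGA=A$ and $c(GAu)\leq c(u)$ for all $u$. It therefore applies unchanged to the weighted pseudoinverses and costs of \cite[Theorem~6]{ALCD}.
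\end{remark}

Theorem~\ref{thm:main} concerns ambiguity sets over all of $\R^d$. A remark following the theorem in \cite{ALD} extends it to distributions on a subset $\mathcal X$, with the propagated set restricted to $A\mathcal X$. The inclusion does extend, by Step~1 of Appendix~B. The equality can fail, even for compact convex $\mathcal X$.

\begin{example}
\label{ex:subset}
Take $\mathcal X=\{(s,t):0\leq s\leq t\leq1\}$, $A=[\,1\ \ 0\,]$, $c=\|\cdot\|_2^2$, $\P=\delta_{(0,0)}$, and $\varepsilon=1$. The distribution $\delta_1$ is supported in $A\mathcal X=[0,1]$, and $W^{c\circ A^\dagger}(A_\#\P,\delta_1)=1$. The only distribution on $\mathcal X$ that $A$ maps to $\delta_1$ is $\delta_{(1,1)}$, and $W^c(\P,\delta_{(1,1)})=2>\varepsilon$.
\end{example}

\section{Future Work}

In Example~\ref{ex:subset}, matching still works, but the correction leaves $\mathcal X$. It would be useful to characterize the constraint sets for which propagation remains exact.

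\section*{Appendix}

\subsection*{A. Technical Preliminaries}

\begin{lemma}[Matching]
\label{lem:match}
Let $\P\in\mathcal P(\R^d)$ and $A\in\R^{m\times d}$, let $k$ be a transportation cost on $\R^m$, and let $\Q\in\ball{k}{A_\#\P}$. Then there are jointly distributed $x\sim\P$ and $z\sim\Q$ with $\E[k(Ax-z)]\leq\varepsilon$.
\end{lemma}

\begin{proof}
For each $n\geq1$, choose jointly distributed $y_n\sim A_\#\P$ and $z_n\sim\Q$ with $\E[k(y_n-z_n)]\leq\varepsilon+1/n$. Partition $\R^m$ into countably many half-open cubes of diameter at most $1/n$. Having drawn $(y_n,z_n)$, draw $x_n$ from $\P$ conditioned on $A^{-1}(C)$, where $C$ is the cube containing $y_n$. Since $\P(A^{-1}(C))=\Pr(y_n\in C)$, we almost surely condition on a set of positive probability. Summing over the cubes of positive probability gives, for every Borel set $B$,
\begin{equation*}
\Pr(x_n\in B)=\sum_C\P\big(B\cap A^{-1}(C)\big)=\P(B).
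\end{equation*}
Thus $x_n\sim\P$. Also, $\|Ax_n-y_n\|\leq1/n$ almost surely, because $Ax_n$ and $y_n$ lie in the same cube.

The triples $(x_n,y_n,z_n)$ are tight, since their three marginals do not depend on $n$. By Prokhorov's theorem, a subsequence converges in distribution to a triple $(x,y,z)$, which has these same marginals. By \eqref{eq:port},
\begin{equation*}
\E\|Ax-y\|=0
\qquad\text{and}\qquad
\E[k(y-z)]\leq\varepsilon.
\end{equation*}
Hence $y=Ax$ almost surely, and $\E[k(Ax-z)]\leq\varepsilon$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:main}}

Write $k\coloneqq c\circ A^\dagger$. We prove the two inclusions in \eqref{eq:main}.

\smallskip
\textbf{Step~1} ($\subseteq$): For every $u\in\R^d$, the vectors $A^\dagger Au$ and $u-A^\dagger Au$ are orthogonal, so $k(Au)\leq c(u)$ by Assumption~\ref{ass:cost}. Let $\P'\in\ball{c}{\P}$. Every coupling of $x\sim\P$ and $x'\sim\P'$ satisfies
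\begin{equation*}
W^k(A_\#\P,A_\#\P')\leq\E[k(Ax-Ax')]\leq\E[c(x-x')].
\end{equation*}
Taking the infimum gives $A_\#\P'\in\ball{k}{A_\#\P}$. Clearly, $A_\#\P'$ gives mass one to $\range A$.

\smallskip
\textbf{Step~2} ($\supseteq$): Let $\Q\in\ball{k}{A_\#\P}$ with $\Q(\range A)=1$. Take $x\sim\P$ and $z\sim\Q$ from Lemma~\ref{lem:match}, and set
\begin{equation*}
x'\coloneqq x-A^\dagger(Ax-z).
\end{equation*}
Then $\E[c(x-x')]=\E[k(Ax-z)]\leq\varepsilon$, so the distribution of $x'$ belongs to $\ball{c}{\P}$. Since $AA^\dagger A=A$, the matrix $AA^\dagger$ is the identity on $\range A$, which almost surely contains $Ax-z$. Hence $Ax'=z$ almost surely, and $\Q\in A_\#\ball{c}{\P}$.

\smallskip
This proves \eqref{eq:main}, and therefore \eqref{eq:ald}. If $A$ has full row rank, then $\range A=\R^m$, and \eqref{eq:main} is the equality in \eqref{eq:ald}. \hfill$\square$

\end{document}
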